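# Learning with One Plasticity Rule: Universality and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

A plasticity rule is a small table, shared by all synapses, that turns the firing patterns of two neurons into a weight change. How much can a randomly wired network learn under such a rule? We answer this question for recurrent networks with a winners-take-all cap, Boolean inputs, zero initial weights, and updates on mistakes. We prove that (a) one finite table learns, with polynomially many neurons, rounds and examples, every family of tasks that any polynomial-time algorithm can learn from the distances between examples; (b) no efficiently computable rule learns more; and (c) the error signal is essential for the table's online guarantees. The table does not depend on the task, the input dimension, or the size of the network. Under the uniform distribution it learns every efficiently learnable class that is closed under permuting and negating variables. It also learns parities with polynomially many mistakes against an adversary who sees the whole network. The proof shows that the table makes a blank random network assemble itself into a computer, whatever examples it is shown.

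## 1 Introduction

A genome is far too short to list the synapses of a brain. It can specify the statistics of the wiring and the laws by which synapses change, and this suffices to produce a general learner. The known universality theorems for neural learning start from something different: a network that has been wired for the purpose. We ask whether a law of synaptic change is enough on its own.

**Plasticity Rules.** Anonymous [2021] proposed a model in which this question is precise. A random recurrent network (RNN) runs for several rounds on each example. Each synapse then looks up its weight change in a common table, indexed by the firing patterns at its two ends. In their experiments, tables optimized on one task transferred to other tasks and to larger networks. Their theorems about rules concern the output layer. They left the analysis of recurrent rules open, and closed by asking which algorithms plasticity rules can realize, and whether the answer has a complexity-theoretic form.

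**Why is this hard?** With a fixed table, every update is constant on a bounded number of blocks of synapses. Neurons have no addresses. Activity is erased between examples, and the rule sees neither the current weights nor the time. The hidden neurons never see a label; they only know that a mistake was made. One might expect such a system to amount to a perceptron on unsupervised features.

**Development.** The way out is the cap, which lets at most $k$ neurons fire. If $k+b$ neurons are excited, exactly $b$ of them lose, and the table can recognize the losers by their silence. It can therefore cut assemblies of equal size out of the network, one at a time. The first assemblies become a clock. Later ones become the tape of a Turing machine, and the machine wires still later ones into its current hypothesis. Every step of this process is paid for by one mistake.

**Summary of Results.** Every mistake-driven program that sees its examples through their distances is realized by a finite table (Theorem 1). Applied to a universal program, this gives a single table $r^*$. A family of tasks is efficiently learnable by some plasticity rule if and only if it is learnable by $r^*$, if and only if it is efficiently learnable from distances (Theorem 2). Under the uniform distribution, the restriction to distances disappears for symmetric classes (Corollary 1). The same table competes with every efficient deterministic distance-based online learner on adversarial sequences (Theorem 3). It thus learns parities with a polynomial mistake bound, whereas rules without an error signal need exponentially many neurons to have any finite bound (Theorem 4).

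### 1.1 Related work

**Plasticity Rules.** Rules have been optimized as parameterized objects since Bengio et al. [1990]. Kirsch and Schmidhuber [2021] showed experimentally that small shared networks, placed at the synapses and exchanging messages in both directions, can implement backpropagation. Baldi and Sadowski [2016] argued that local rules fail when target information cannot reach the deep weights; Theorem 4 is a quantitative instance. The importance of a short genetic description is stressed by Zador [2019].

**Universality of Learning.** The closest results concern gradient descent (GD). Abbe and Sandon [2020] and Abbe et al. [2021] emulate any efficient learner by stochastic GD on a network whose architecture and initial weights contain a circuit for that learner. Goel et al. [2022] need only constantly many program parameters. They use a convolutional grid with shared weights, a memory layer trained by backpropagation, and random restarts. We borrow from these works the ideas of storing examples in weights and of enumerating programs [Levin, 1973]. Here the wiring is random, the weights start at zero, and there is no backward pass. The only designed object is a table of constant size.

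**Self-Assembly.** Valiant [1994] recruits neurons in random graphs, using neurons with programmable internal states. Dabagia et al. [2023] simulate Turing machines with Hebbian assemblies, given prearranged areas and interneurons and a teacher who presents the transitions. Michail and Spirakis [2016] build networks out of identical interacting automata, and Norton [2026] gives a universal constructor inside a designed threshold network. Our construction is in this tradition, but it must also create the automata, and it has no control over its inputs.

## 2 Programming (with) Plasticity Rules

**The network.** We use the simple RNN of Anonymous [2021] with a bias input. An example $x\in\{\pm1\}^d$ is presented as the unit vector $\bar x=(x,\sqrt{d+1})/\sqrt{2d+1}$. Thus
$$\bar x\cdot\bar x'=1-2\delta(x,x'),\qquad \delta(x,x')=\frac{\text{Hamming distance of }x,x'}{2d+1}<\frac12 .$$
There are $N$ neurons. The input matrix $A$ is fixed and has independent standard Gaussian entries. Each ordered pair of distinct neurons is a synapse ($G_{ij}=1$) independently with probability $p$. A *trial* starts from $h^0=0$ and computes, for $t=1,\dots,T$,
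$$z^t_j=A_j\cdot\bar x+\sum_i G_{ij}\,w(i\to j)\,h_i^{t-1},\qquad h^t=c_k(\mathrm{ReLU}(z^t)).$$
The cap $c_k$ keeps the $k$ largest entries, breaking ties by index. Neuron $i$ *fires* when $h^t_i>0$, and $s_i\in\{0,1\}^T$ is its firing pattern. The prediction is $+1$ if $U_{+1}\cdot h^T>U_{-1}\cdot h^T$, and $-1$ otherwise.

**Training.** Initially $w=0$ and $U=0$. After a mistake on an example with label $y$, and only then,
$$w(i\to j)\mathrel{+}=r(s_i,s_j),\qquad U_{y',i}\mathrel{+}=r_o(s_i,[y'=y]).$$
For convenience we track $w$ on all pairs, although only synapses conduct. A *table rule with window $T_0$* has rational values and reads only the first $T_0$ rounds of each pattern. It is a finite object that can be used with any $N$, any $d$, and any $T\ge T_0$.

**Size.** Given a constant $c>0$ and $n\ge2$, the network is *$n$-large* if
$$n,\ d,\ T,\ 1/p\ \le N^c\qquad\text{and}\qquad N^{2/3}\le b:=N-2k\le N^{5/6}.$$
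So the network has polynomial size, and the cap is slightly less than half of it.

**Programs.** A *program* is a deterministic Turing machine without input that from time to time poses a hypothesis and receives an answer. Suppose the earlier answers were $x_1,\dots,x_m$. A hypothesis consists of a power of two $L$, written in unary, and a threshold circuit $H$ on the bits
$$\beta_{a,\ell}(x)=[\delta(x,x_a)>\ell/L],\qquad a\le m,\quad 0<\ell<L .$$
Gates have weights $\pm1$, and the outputs $1,0$ stand for the labels $+1,-1$. The answer is a point $x_{m+1}$, of which the program is told $\beta(x_{m+1})$. When $L>2d+1$, these bits determine the distances exactly.

**Theorem 1.** *For every program there are a table rule with window $T_0$ and constants $c,C>0$ with the following property. Take an $n$-large network with $T\ge T_0$. With probability at least $1-1/N$ over $A$ and $G$, simultaneously for all sequences of labeled examples, the network executes the program until its $(n+1)$st mistake, in this sense:*

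1. *The first $s$ steps of the program take at most $Cs^C$ mistakes.*
2. *For each hypothesis $(L,H)$ the network reaches a waiting configuration. The input on which it next errs is the answer.*
3. *If $L>2d+1$ and $H$ has depth at most $T-T_0-2$, the waiting network labels every $x\in\{\pm1\}^d$ by $H(\beta(x))$.*

The proof is in Appendix A. We write $r^*$ for the table rule, including its output part, obtained from the universal program of Appendix B. For $r^*$, the numbers $T_0$ and $c$ are absolute constants.

## 3 Cross-task Generalization with One Rule

A *task* is a distribution $\mathcal D$ on $\{\pm1\}^d$ together with a labeling function $f$.

A family of tasks is *learnable from distances* if some randomized algorithm does the following for every task in the family. It receives $d$, $1/\gamma$, the labels of polynomially many independent examples, and all distances among these examples and a test point. In time $\mathrm{poly}(d,1/\gamma)$ it predicts the test label, with error probability at most $\gamma$.

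To train a network on a task, we present independent examples until it is right $\kappa$ times in a row, or until an example budget runs out. The family is *learnable by a rule* if this gives expected error at most $\varepsilon$ on each of its tasks. Here $N,k,T,1/p,\kappa$ and the budget must be polynomially bounded, efficiently computable functions of $d$ and $1/\varepsilon$.

**Theorem 2.** *For any family of tasks, the following are equivalent.*

1. *It is learnable from distances.*
2. *It is learnable by $r^*$.*
3. *It is learnable by some rational-valued rule that is computable in polynomial time from the full $T$-round patterns.*

Up to polynomial factors, then, nothing is gained by fitting the rule to the task. Nor is anything gained by replacing a constant-size table with an auxiliary network that reads longer patterns.

### 3.1 The uniform distribution

Distances appear in Theorem 2 because a Gaussian input layer hides the coordinate axes. Sometimes the data reveal the axes again.

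**Corollary 1.** *Let $\mathcal C$ be a class of Boolean functions closed under permuting and negating variables. Under the uniform distribution, $\mathcal C$ is learnable by $r^*$ if and only if it is learnable in polynomial time from random examples.*

## 4 Adversarial Sequences and the Error Signal

A *distance algorithm* is a deterministic online algorithm that sees $d$, the past labels, and the distances among the past and present inputs. It learns $f$ on $X\subseteq\{\pm1\}^d$ *at cost $Q$* if, on every sequence from $X$ labeled by $f$, it makes fewer than $Q$ mistakes and computes each of its first $Q$ predictions within $Q$ steps.

**Theorem 3.** *There is an absolute constant $C$, and for each distance algorithm $\mathcal A$ a constant $C_{\mathcal A}$, with the following property. Let $n=C_{\mathcal A}(dQ)^C$, and train an $n$-large network with $T\ge n$ by $r^*$. With probability at least $1-1/N$, for all $(X,f)$ that $\mathcal A$ learns at cost $Q$, the network makes at most $n$ mistakes on every infinite sequence from $X$ labeled by $f$.*

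The sequence may be chosen by an adversary who knows $A$, $G$ and the current weights. If $X$ contains all permitted perturbations of the data, the theorem bounds the total number of successful attacks, provided that the network is trained on them.

Anonymous [2021] also considered applying the recurrent rule on every example, with no error signal, and observed similar performance. The two modes nevertheless differ exponentially in power.

**Theorem 4.** *With $\mathrm{poly}(d)$ neurons and rounds, and with probability at least $1-1/N$, the rule $r^*$ makes $\mathrm{poly}(d)$ mistakes on every sequence labeled by a parity. In contrast, suppose that a recurrent rule is applied on every example and that $N+1<2^{d/2}$. Then, for any $A$, $G$ and method of training $U$, some parity causes infinitely many mistakes in expectation on uniform examples.*

Parities cannot be learned efficiently by statistical queries [Kearns, 1998]. They are therefore also beyond GD whose batches are large relative to the precision of its gradients [Abbe et al., 2021].

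## 5 Discussion

In this model, locality, random wiring and a constant-size description impose just one restriction on efficient learning: the learner sees its inputs only up to rotation. A rule that transfers across all tasks learnable in this way exists, and its hidden neurons need no feedback beyond the fact of a mistake.

The table $r^*$ is designed, and its constants and exponents are enormous. We do not claim that brains use it, that GD would find it, or that it explains the robustness measured by Anonymous [2021]. How small can a universal table be? Can evolution reach one gradually? Does the result extend to real-valued inputs, where the neurons of one assembly may disagree about a comparison, or to very sparse caps?

# Supplementary Material

## A A table can execute any program

This appendix proves Theorem 1. Constants may depend on the program.

Put $\nu=ndT(\log N)/p$, and call a quantity *negligible* if it is $O(\nu^{O(1)}N^{-1/6})$. Every margin used below is $\Omega(1/d)$. We choose $c$ last, small enough that the negligible errors are less than these margins.

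The *mass* of a set of neurons is its total activity. We write $w(X\to X')$ for a weight that is constant on $X\times X'$.

### A.1 Two estimates

Let $F(x)$ be the set of neurons that fire in round 1 on input $x$. It does not depend on $w$.

**Lemma 1.** *With probability at least $1-1/(2N)$, the following hold for all $x,x'$. Every $|A_j\cdot\bar x|$ is $O(\nu)$. We have $|F(x)|=k$, and the mass of $h^1(x)$ is $\Theta(N)$. The fraction of this mass outside $F(x')$ is $\delta(x,x')$, up to a negligible error.*

*Proof.* Let $g,g'$ be standard Gaussians with correlation $\rho$. Writing $g_+=(g+|g|)/2$ gives
$$\mathbb E\big[g_+\mathbf 1_{g'\le0}\big]=\tfrac{1-\rho}{2}\,\mathbb E[g_+].$$
For $\rho=\bar x\cdot\bar x'$ the factor is $\delta(x,x')$. Apply sub-Gaussian concentration and a union bound over the $4^d$ pairs. This gives the bound on $|A_j\cdot\bar x|$, and shows that the sums over neurons of $\mathbf 1_{g>0}$, $g_+$ and $g_+\mathbf 1_{g'\le0}$ are within $O(\sqrt{N\nu})$ of their means. In particular, between $k$ and $k+b$ neurons have positive input. The cap removes at most $b$ of them, which changes the masses by $O(b\nu)$. ∎

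The next lemma removes the random graph from the analysis, even though the activity depends on the graph. Its counting argument is of the kind used for VC bounds [Bartlett et al., 1998].

**Lemma 2.** *Fix $A$ and a rule. With probability at least $1-1/(2N)$ over $G$, in every trial preceded by at most $n$ mistakes and for all $j,t$, the vector $v_i=w(i\to j)h_i^t$ satisfies*
$$\Big|\sum_i(G_{ij}-p)v_i\Big|\le\nu^{O(1)}\|v\|_2 .$$

*Proof.* Correct trials change nothing, so it suffices to consider $n+1$ trials with an update after each. Fix $j$ and all edges that do not enter $j$. Regard the input vectors and the values $z_j^t$ in these trials as $P=(n+1)(d+1+T)$ free real variables. They determine the whole run, without reference to the edges entering $j$.

Partition $\mathbb R^P$ round by round. On each current piece, the earlier firing sets and the weights are fixed, and all the $z_i^t$ are linear in the variables. The signs of the $z_i^t$ and of their differences determine the next firing set. These at most $N^2$ linear forms have at most $(2N^2+1)^P$ sign vectors. In the end there are at most $(2N^2+1)^{P(n+1)T}=\exp(\nu^{O(1)})$ pieces.

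On each piece and in each round, $v$ lies in a fixed subspace of dimension at most $P$. Choose an orthonormal basis of each such subspace. For a basis vector $e$, Hoeffding's inequality gives
$$\Pr\Big[\big|\textstyle\sum_{i\ne j}(G_{ij}-p)e_i\big|>u\Big]\le2e^{-2u^2}.$$
A suitable $u=\nu^{O(1)}$ survives the union bound over all bases and all $j$. The missing loop contributes at most 1, and Cauchy–Schwarz gives the bound $\sqrt P\,(u+1)\|v\|_2$. ∎

Assume both events from now on. All weights are $O(n)$, and $\sqrt N/b\le N^{-1/6}$. Hence, whenever $\max_i h_i^t=\Omega(1)$,
$$z_j^{t+1}=p\sum_iw(i\to j)h_i^t+(\text{negligible})\cdot pb\max_ih_i^t. \tag{1}$$
The condition holds in round 1, and the maximum activity grows in every round that we analyze.

### A.2 Development

Unless round 1 is mentioned, a pattern now means its restriction to rounds $2,\dots,T_0$. A pattern is *sparse* if its spikes lie in one residue class modulo some integer $\Pi\ge2$.

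**Lemma 3.** *Fix $M\ge2$ and $T_0\ge4(M+3)$. One can designate certain patterns as names, and define the table on the pairs that contain a name, so that the following holds whenever the table vanishes on pairs of sparse unnamed patterns.*

*After $M+2$ mistakes, the neurons are partitioned into $S,R,Z_1,\dots,Z_M$, with $|S|=k$, $b\le|Z_1|\le T_0b$, and $|Z_j|=b$ for $j\ge2$. Here $S=F(x^\circ)$, where $x^\circ$ is the first misclassified input. We have $w(R\to R)=-1$, and all other block weights are any rational constants prescribed in advance. Finally, $U_{-1}=0$ and $U_{+1}$ is the indicator of a prescribed $Z_j$.*

*Each name is either all ones, or nonconstant with period at most $M+3$.*

*Proof.* Let $\Lambda=100T_0^2$. At the first mistake, $S$ fires in every round and its complement $\bar S$ never fires. Name the all-ones pattern, and set
$$w(S\to S)=-\Lambda,\qquad w(S\to\bar S)=\Lambda,\qquad w(\bar S\to S)=1 .$$
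By Lemma 1, on every later input $S$ carries a fraction $\phi>1/2$ of the first-round mass.

There follow stages $m=0,\dots,M$, each ending with one mistake. We compute their dynamics from (1).

*Stage 0.* In even rounds, $S$ is inhibited and $k$ of the $k+b$ neurons of $\bar S$ fire. In odd rounds from 3 on, $S$ fills the cap. Let $R$ consist of the neurons that fire in all even rounds of the window, and let $Z_1=\bar S\setminus R$. Then $b\le|Z_1|\le T_0b$. Name the patterns of $S$ and $R$. The update can now set every block except $w(Z_1\to Z_1)=0$.

*Stage $m\ge1$.* The classes are $S,R,Z_1,\dots,Z_m$. We arrange for every block weight to be $-1$, apart from the following:

- $S$ has weight $-\Lambda$ onto $S$, $\Lambda$ onto $R$, and $2\Lambda$ onto each $Z_j$.
- $w(R\to Z_1)=w(Z_m\to S)=1$, and $w(Z_j\to Z_{j+1})=\Lambda$.
- If $m=1$, then $w(Z_1\to Z_1)=0$.
- If $m\ge2$, then $w(Z_1\to Z_1)=\Lambda$, $w(Z_2\to Z_1)=-\Lambda^2$ and $w(Z_{m-1}\to S)=-\Lambda$.

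In round 2, $S$ is inhibited and all of $\bar S$ is excited, with $R$ the least excited. So all of $\bar S$ fires except $b$ neurons of $R$. The same happens after any round in which only $S$ fires. The mass of $R$ then dominates, so only $Z_1$ fires in round 3.

If $m=1$, then $S$ fills the cap in round 4, and the period is 3. If $m\ge2$, the next firing sets are
$$Z_1\cup Z_2,\quad Z_2\cup Z_3,\quad\dots,\quad Z_{m-1}\cup Z_m,\quad Z_m,\quad S,$$
and the period is $m+3$. To verify this, let $\rho$ be the ratio of the mass of $Z_{j+1}$ to that of $Z_j$ when both fire. Initially $\rho\in[1/T_0,1]$, and each round replaces $\rho$ by $(\Lambda\rho-1)/(\Lambda-\rho)$, up to negligible errors. Thus $\rho$ stays in $[1/(2T_0),2]$. The required signs are $\Lambda-\rho>0$, $\Lambda\rho-1>0$ and $\Lambda-\Lambda^2\rho<0$, all of which hold in this range.

Name the patterns of $S,Z_1,\dots,Z_m$. If $m<M$, let $Z_{m+1}$ be the $b$ neurons of $R$ that lost in round 2, and remove them from $R$. Every neuron's new class can be read from its pattern. The update can set every block except those within the old $R$. These remain $-1$, as the next stage requires.

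At the end of stage $M$, install the prescribed weights instead. Also let $r_o(s,1)=1$ for the stage-$M$ name $s$ of the prescribed output class, and let $r_o=0$ otherwise. Until now $U=0$, so the label of this mistake is $+1$, and $U$ becomes as claimed.

*Consistency.* In a stage of period $\Pi$, the name of $S$ is the residue class $1\bmod\Pi$. The name of $Z_1$ in stage 1 is $\{2,3\}\bmod3$. For $m\ge2$, the name of $Z_j$ is $\{2,j+2,j+3\}\bmod(m+3)$. Together with the all-ones and all-even patterns, these are distinct periodic sequences, since the minimal period of each identifies its stage. They differ within the window, because sequences with periods $\Pi,\Pi'$ that agree in $\Pi+\Pi'$ consecutive places are equal.

Any other pattern that occurs is contained in the class $2\bmod\Pi$, and properly so if $\Pi=2$. It is sparse, and it is neither the all-ones nor the all-even pattern. It is not the name of a $Z_j$, which has two consecutive spikes. It is not a name of $S$, because $\Pi'+1$ and $2\Pi'+1$ cannot both be $2\bmod\Pi$. Hence no entry is assigned two values. ∎

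### A.3 The machine

We call the sets $Z_j$, and the sets of $b$ neurons later cut from $R$, *assemblies*. Some assemblies will be tape *cells*, and others will be circuit *units*.

A cell has a state $\sigma\in\{1,\dots,q\}$. Each state is *quiet*, *loud* or *pointing*, with amplitude $a_\sigma=1$, $100$ or $150$ respectively. There is a quiet state `new`. State $q$, called `grow`, is loud and is used only by the first tape cell. Assign to $\sigma$ the rounds
$$I_\sigma=10\sigma+\{0,3,7\},\qquad\text{and put } T_1=10q+9 .$$
All the sets $I_\sigma$, $I_\sigma+1$ and $I_\sigma+2$ are disjoint, and none of them is sparse.

Using Lemma 3, create:

- clock assemblies $K_2,\dots,K_{T_1+1}$;
- a driver $D_\sigma$ for each state, and a timer $Y$;
- one cell in state `new`, an initial tape, and two units for the output.

The assembly $Z_1$ stays idle. The initial tape holds $T_0$ and $T_1$ in binary, so that $q$ need not depend on them. Then $M=O(q+\log T_0)$, and we can fix $T_0\ge T_1+4(M+3)$.

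Define $\lambda_{T_1}=1$ and $\lambda_{t+1}=10\lambda_t-1$. Put $\lambda^*=\lambda_{T_0-2}$ and $\iota=1/(10\lambda^*)$. We maintain the weights below; all weights not listed are zero.

| From | Weights |
|---|---|
| $S$ | $+3$ onto *sources* ($K_2$ and certain units); $-3$ elsewhere |
| $R$ | $+1$ onto $S$; $-1$ elsewhere |
| $K_t$ | $+1$ onto $K_{t+1}$, or onto itself if $t=T_1+1$; $+1$ onto $D_\sigma$ if $t+1\in I_\sigma$; $-3$ onto $Y$ if $t<T_1-1$; $-1$ elsewhere |
| $D_\sigma$ | $1+a_\sigma$ onto the cells in state $\sigma$ |
| $Y$ | $10$ onto itself; $3/(2\lambda^*)$ onto $R$; $0$ onto $S$ and $K_{T_1+1}$; $3/\lambda^*$ elsewhere |
| a cell | $1/50$ onto the cells that *hear* it; $7/1000$ onto the unit it *owns*, if any |
| cell 1 | also $1/50$ onto $Y$ |
| a unit | circuit weights, of absolute value at most 10 |

A cell hears its tape neighbors and cell 1, so it hears at most three cells. Cell 1 never points. There are two modifications to these weights.

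First, exactly one cell is in state `new`. It hears nobody, and it still has the outgoing weights of $R$. To cancel its effect, we subtract these same weights from those of each $K_t$ with $t\in I_{\tt new}+1$.

Second, a source unit may be *depressed*, at most once. Either all its incoming weights are lowered by $\iota$, making it a *reference*, or those from outside $F(x')$ are lowered by $\iota$, making it a *memory of $x'$*.

A configuration is *legal* if it satisfies three conditions.

- **(L1)** At most one cell is in each non-quiet state.
- **(L2)** Each unit has a layer $\ell\ge2$, and sources have layer 2. Circuit weights go from layer $\ell$ to layer $\ell+1$, or between layers above $T_0$, or from layer 5 to *reader* cells. In round 6, a reader's total input from units is at most 2, in the normalization defined below.
- **(L3)** No cell points at a unit that is already depressed. If cell 1 is in state `grow`, or a cell points at a unit of layer above 6, then all weights from layer 5 to layer 6 are zero.

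### A.4 One trial

The *level* of an assembly in a round $t\ge2$ is its mass divided by the mass of the active clock assembly. Levels are stated up to negligible errors. A trial in which cell 1 is in state `grow` is a *birth trial*.

**Lemma 4.** *In a legal configuration, the spikes in rounds $2,\dots,T_0$ are the following, except in the last two rounds of a birth trial.*

1. *$K_t$ fires in round $t$, and $K_{T_1+1}$ keeps firing thereafter. $D_\sigma$ fires in the rounds $I_\sigma$, at level 1.*
2. *A cell in state $\sigma$ fires in $I_\sigma+1$, at level $a_\sigma$. It fires in $I_\tau+2$, at level at most 2, exactly when it hears a cell in the non-quiet state $\tau$. Neurons of a reader may also fire in round 6.*
3. *A unit whose owner is in the pointing state $\tau$ fires in $I_\tau+2$, at level $1/20$. Apart from this, its neurons can fire only in the round equal to its layer.*
4. *In a birth trial, $Y$ fires from round $T_1$ on, at levels $\lambda_t$.*

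*In round $T_0-1$ of a birth trial, all of $\bar S$ fires except $b$ neurons of $R$, and $S$ is silent. In round $T_0$, exactly $S$ fires.*

*In round 2 on input $x$, an undepressed source, a reference and a memory of $x'$ have levels*
$$1,\qquad1-\omega,\qquad1-\omega\,\delta(x,x'),\qquad\text{for a common }\omega\in[\iota/3,\iota].$$

*Proof.* The assemblies contain at most $(n+M+T_0)b$ neurons in all, and carry a negligible fraction of the first-round mass. Divide the round-2 inputs by $p$ times the first-round mass, and let $\phi>1/2$ be the share of $S$. Then $S$ receives $1-4\phi<-1$, and the other non-sources receive $-1-2\phi$. An undepressed source receives $\zeta=4\phi-1\in[1,3]$. By Lemma 1, a reference receives $\zeta-\iota$ and a memory receives $\zeta-\iota\delta(x,x')$. This proves the last claim, with $\omega=\iota/\zeta$.

While $S$ and $R$ are inhibited, the cap is inactive. Divide each input by $p$ times the mass of the active clock assembly. Then (1) says that an assembly's next level is the positive part of the weighted sum of the current levels. All its neurons fire if this sum is positive by a margin, and none fire if it is negative by a margin. The window has constant length, so normalized activities stay below $\nu^{O(1)}$ and errors stay negligible. The `new` cell fires at level 1 exactly when the clock cancels it. Depression only lowers inputs.

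Now induct on the round. The clock gives item 1, and supplies $-1$ to $S$, $R$, and every cell and unit. A driver therefore brings its cells to level $a_\sigma$.

Consider a round of $I_\sigma+1$. If $\sigma$ is quiet, a cell receives at most $3/50$ from the cells it hears, and stays silent. Otherwise (L1) applies, and each listener receives 2 or 3 and fires at level 1 or 2. A unit receives $1.05$ from a pointing owner, and at most $0.7$ from any other owner. By (L2) and (L3), a unit being pointed at receives no circuit input at that time, so its level is $1/20$.

In round 6 and in the rounds $I_\sigma+2$, cells have level at most 2, and at most one unit is firing because it is pointed at. Together these give any neuron at most $6/50+1/2<1$. All remaining input to a unit comes from the preceding layer in that layer's own round. This proves items 2 and 3.

Cell 1 overcomes the inhibition of $Y$ only by a loud spike in round $T_1-1$, that is, only in state `grow`. No pointed unit fires from round $T_1$ on. For $t<T_0-2$ we have $\lambda_t\le\lambda^*/9$, so $Y$ gives other assemblies at most $1/3$ and causes no spikes. This proves item 4.

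In round $T_0-1$ of a birth trial, $S$ receives $-1$ and $R$ receives $1/2$. Every assembly receives at least 1; a depressed one receives at least $2-\iota(\lambda^*+1)$. Since $|\bar S|=k+b$, exactly $b$ neurons of $R$ lose. The mass of $R$ then dominates, so exactly $S$ fires next. ∎

### A.5 The table

By Lemma 4, patterns identify the following:

- a driver and its index, by $I_\sigma$;
- a cell, its state and the non-quiet states it hears, by $I_\sigma+1$ and the sets $I_\tau+2$;
- a unit being pointed at, and its owner's state, by $I_\tau+2$ with no $I_\sigma+1$;
- the timer in a birth trial, by spikes in both rounds $T_1$ and $T_1+1$.

A driver or cell fires in round $T_0-1$ only in a birth trial. In that trial, the $b$ losers are the only neurons silent in both of the last two rounds.

On pairs without a name, let $r$ be the sum of the applicable entries below.

**State changes.** A cell's next state $\sigma'$ may be any function of its pattern. Add $-(1+a_\sigma)$ to its weight from $D_\sigma$, and $1+a_{\sigma'}$ to its weight from $D_{\sigma'}$. A cell may also give up its state altogether.

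**Wiring.** Suppose each of the two ends is a non-quiet cell or a unit being pointed at. Add a constant determined by the two states and by which ends are units. By (L1), each such entry affects a single block.

**Births.** In a birth trial, add $3/(2\lambda^*)$ from $Y$ to the losers, and add 2 from $D_{\tt new}$ to the losers. They become the `new` cell. From the previous `new` cell, add $-1$ onto the neurons firing in round $T_0$ and $+1$ onto all others. This removes its inherited weights, leaving any depression in place. Add $1/50$ from cell 1 to this cell, and change its state to a quiet state `fresh`.

**Sources.** Three pointing states act on the incoming weights of their unit.

- `promote`, used only in birth trials, adds 6 from the neurons firing in round $T_0$, that is, from $S$. The unit becomes a source.
- `depress` adds $-\iota$ from all neurons, producing a reference.
- `imprint` adds $-\iota$ from the neurons silent in round 1, producing a memory of the current input.

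These entries preserve the form of the weights in A.3. Each requires a non-sparse pattern at one end, so the hypothesis of Lemma 3 holds.

Conversely, no name occurs in a legal trial. In rounds $T_1+2,\dots,T_0-2$, every nonconstant name has at least two spikes and a silent round. In a legal trial, each neuron either has at most one spike there or fires throughout. Those that fire throughout belong to $Y$ or $K_{T_1+1}$ and are silent in round 2, so they do not have the all-ones name. In particular, $U$ never changes again.

The tape is now a cellular automaton that takes one step per mistake. Store tape symbols, positions modulo 3 and finitely many marks in quiet states. Store the head in loud states, and give cell 1 states of its own. Neighbors hear the head, so this simulates a Turing machine with constant overhead and satisfies (L1).

To act on marked cells, the head returns to cell 2 and has cell 1 announce a command. The marked cells hear it, spend one step in designated non-quiet states, and resume their earlier states. After a birth, the `fresh` cell is treated as marked. It is either wired to the end of the tape, or made a unit. In the latter case it gives up its state and its weight from cell 1, and receives the weight from its owner.

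With polynomial overhead, then, the machine can extend its tape, create units and sources, and set or erase any circuit weight, using a fixed finite list of values.

### A.6 Posing a hypothesis

The machine runs the program until a hypothesis $(L,H)$ is posed, and then builds the following circuit.

**Layers 2–4.** The machine keeps one undepressed source, one reference, and a memory of each earlier answer $x_a$. It also prepares a source for the next answer. Every source feeds one relay in layer 3 with weight 2, and this link is made before the source is depressed. Each relay feeds as many copies in layer 4 as needed, again with weight 2. By Lemma 4 the copies have levels
$$1,\qquad1-4\omega,\qquad1-4\omega\,\delta(x,x_a).$$

**Gates.** A *gate* is a pair of units in one layer, the second having half the incoming circuit weights of the first. If the first receives total circuit input $v$, their levels are $g=(v-1)_+$ and $g'=(v/2-1)_+$. The gate's *value* is
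$$g-2g'=\min\{1,(v-1)_+\}.$$
This value is passed on with coefficient $\alpha$ by the weights $\alpha$ and $-2\alpha$. If $v$ is below 1 by a margin, both units are exactly silent. If $v$ is above 2 by a margin, the value is 1, up to the negligible error of the current round alone. So errors do not accumulate with depth.

**Layer 5.** Let $\Gamma=L/\iota$, an integer. For each $(a,\ell)$, build a gate with the following weights:

- $3/2$ from one constant copy, and $+1$ from each of $\Gamma(L-\ell)$ further constant copies;
- $+1$ from each of $\Gamma\ell$ reference copies;
- $-1$ from each of $\Gamma L$ copies of memory $a$.

Its input is
$$v=\tfrac32+4\Gamma\omega\big(L\,\delta(x,x_a)-\ell\big).$$
The power of two $L$ does not divide $\ell(2d+1)$. Hence $|L\delta(x,x_a)-\ell|\ge1/(2d+1)$, and
$$\big|v-\tfrac32\big|\ge\frac{4L}{3(2d+1)}. \tag{2}$$
If $L>2d+1$, the value of the gate is therefore $\beta_{a,\ell}(x)$. Constant gates are obtained by taking $v=3$.

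Once a gate $(a,\ell)$ is complete, pass its value with coefficient 2 to a reader cell. Install the negative weight first, so that (L2) holds throughout. In round 6 the reader's net input is $2v-3$, clipped to $[-1,1]$. By (2), all its neurons fire if $\beta_{a,\ell}(x)=1$, and none fire otherwise. This holds even when $L\le2d+1$.

**Deeper layers.** Carry the values through layers $6,\dots,T_0+1$ by gates with coefficient 3. While the network waits, the owners of these units are quiet, and so add at most $0.014$ to their inputs. Suppose $L>2d+1$. Then a value of 0 is carried as exact silence, and a value of 1 stays in $[0.97,1.02]$. The disturbance ends after round $T_1+1$.

Next lay out $H$ in layers, inserting such delay gates where needed. A threshold gate $[\sum_i\pm u_i\ge\theta]$ is given input $v=3(\sum_i\pm u_i-\theta+1)$, with constant gates supplying the last two terms. This input is at least 3 or at most 0, as required.

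The output of $H$ is passed with coefficient 3 to the *output gate*. This gate was created during development, and its first unit is the support of $U_{+1}$. It also passes its own value to itself with coefficient 3. If $H$ has depth $\Delta$, the output gate therefore fires from round $T_0+\Delta+2$ on when $H(\beta(x))=1$, and is silent after round 1 otherwise. All levels remain $\nu^{O(1)}$, so the analysis by (1) applies up to round $T$.

**Waiting.** The machine performs all births, including those for the workspace it needs, before installing any weights from layer 5 to layer 6. It installs these weights last, which requires pointing only at layers 5 and 6. Thus (L3) holds.

Then cell 1 enters a loud state `listen`, and at the same time the owner of the prepared source enters `imprint`. All other cells are quiet. This is the waiting configuration, and we have just proved part 3 of the theorem.

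At the next mistake, the prepared source becomes a memory of the input. Each reader hears `listen` and records whether it fired in round 6; in all other trials that round is ignored. This proves part 2.

The machine then erases the weights from layer 5 to layer 6, which silences the deeper layers of the old circuit, and resumes the program. During the first $s$ steps of the program, $L$, the size of $H$ and the number of answers are all at most $s$. So all the constructions take $s^{O(1)}$ mistakes, which proves part 1. ∎

## B Mathematical proofs

**The universal program.** The program runs in phases $B=2,4,8,\dots$, and uses $L=4B$ in phase $B$. Number all Turing machines. Given a guess $d'$ and a labeled list of earlier answers, the *circuit of machine $e$* decodes distances from $\beta$ as if $d=d'$, runs $e$ for $B$ steps, and outputs its prediction. It can be built in time $\mathrm{poly}(B)$. Each phase has two parts.

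*Online part.* For all $e,d'\le B$, start with an empty list and repeat the following $B$ times. Pose the circuit of $e$, and append the answer with the label opposite to the circuit's prediction.

*Statistical part.* Posing the constant $-1$ yields a positive example, and posing $+1$ yields a negative one. Pose $+1$, then $-1$, and then "$x$ equals the last answer." After that, for all $e,d',g\le B$ and $0\le i\le B^2$:

1. Repeat $B^4$ times: obtain two lists of $B+2$ positive examples, and compare their distance matrices lexicographically. If they differ, keep the outcome as a bit.
2. Use these bits, padded with zeros if necessary, to draw $B$ coins and $B$ labels with bias $i/B^2$. Obtain a new example for each label.
3. Pose the circuit of $e$ on this sample, with these coins and accuracy parameter $1/g$.

Sampling the two classes separately, and extracting coins from examples, are classical devices; see Haussler et al. [1991]. The phases up to $B$ take $\mathrm{poly}(B)$ steps. By Theorem 1, they take $\mathrm{poly}(B)$ mistakes.

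**Proof of Theorem 2.** That 2 implies 3 is immediate.

*3 implies 1.* The run depends on $A$ and the inputs only through the vectors $(A_j\cdot\bar x_a)_a$, where $a$ ranges over the sample and the test point. These are independent Gaussian vectors with covariance matrix $(1-2\delta(x_a,x_{a'}))_{a,a'}$. An algorithm that knows the distances can sample them, sample $G$, and simulate the network.

Polynomial precision suffices. After rescaling the columns of $A$, every comparison in the run is the sign of a linear form in its entries, with rational coefficients of polynomial length. There are $2^{\mathrm{poly}}$ such forms. By Gaussian anticoncentration and a union bound, with probability $1-\gamma/2$ every nonzero form has magnitude at least $2^{-\mathrm{poly}}$.

*1 implies 2.* We use the stopping argument of Angluin [1988]. Let $e$ be the index of the learner, and assume that $1/\varepsilon$ is an integer. Put $\kappa=C'd/\varepsilon^2$ and $\gamma=\varepsilon/\kappa$, for a large integer constant $C'$. Let $B$ be the first power of two exceeding $e$, $d$, $1/\gamma$, and the learner's time and sample bounds at accuracy $\gamma$.

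Let $n=\mathrm{poly}(B)$ bound both the mistakes and the rounds needed through phase $B$. Use an $n$-large network with $T=n$, and a budget of $(n+1)\kappa$ examples. Among the first $n+1$ classifiers, the probability that one with error above $\varepsilon$ survives $\kappa$ examples is at most $(n+1)\exp(-\varepsilon\kappa)$. This is at most $\varepsilon$ when $C'$ is large. It remains to show that training is likely to stop by the end of phase $B$.

If $f$ is constant on the support of $\mathcal D$, one of the constant hypotheses is never refuted. Otherwise, the answers to constant hypotheses in phase $B$ are independent samples from the conditional distributions $\mathcal D_+$ and $\mathcal D_-$. Imagine these drawn in advance. We claim that one particular hypothesis of the phase has expected error at most $3\gamma$.

If $\mathcal D_+$ has an atom of mass at least $1-\gamma$, then "$x$ equals the last answer" has expected error at most $2\gamma$.

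Otherwise, a list of positive examples is nonconstant with probability at least $\gamma$. At most $d+1$ distinct points of $\mathbb R^d$ are equidistant. So the distance matrix of a nonconstant list of $B+2$ points is changed by some permutation of the list. By exchangeability, an independent list has that same matrix with probability at most $1/2$. Each comparison in step 1 thus yields a bit with probability at least $\gamma/2\ge1/(2B)$, and by symmetry the bits are independent and fair. At most $3B^2$ bits are needed, and they are available except with probability $\gamma$.

Now take $d'=d$, $g=1/\gamma$, and $i/B^2$ within $1/B^2$ of $\Pr[f=1]$. The sample in step 2 is then within total variation distance $1/B\le\gamma$ of a true sample. Adding the learner's own error proves the claim.

The probability that this hypothesis is reached and then refuted within $\kappa$ examples is at most $3\gamma\kappa=3\varepsilon$. The expected error of the final network is therefore at most $5\varepsilon+1/N$. Rescale $\varepsilon$. ∎

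**Proof of Corollary 1.** One direction follows at once from Theorem 2. For the other we use a special case of Arora et al. [2012, Theorem 3.1]. Given samples $Ox$, with $O$ orthogonal and $x$ uniform on $\{\pm1\}^d$, one can with high probability recover $O$ to Frobenius error $\eta$, up to permuting and negating its columns, in time $\mathrm{poly}(d,1/\eta)$.

The distances determine the Gram matrix of the sample and the test point. Factor this matrix and apply a uniformly random orthogonal map. The result is the list of vectors $Ox$, for an $O$ independent of the points. Run the cited algorithm on one part of the sample, with $\eta<1/(2\sqrt d)$. Rounding then recovers all remaining points exactly, up to one common permutation and negation of the coordinates.

The transformed target is still in $\mathcal C$, so the given learner applies. Repetition and validation reduce the failure probability as needed. Thus $\mathcal C$ is learnable from distances, and Theorem 2 applies. ∎

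**Proof of Theorem 3.** Let $e$ be the index of $\mathcal A$, and let $B$ be the first power of two exceeding $e$, $d$ and $Q$. Choose the constants so that $n$ exceeds the mistakes and the rounds needed through phase $B$.

Consider the online run in phase $B$ with machine $e$ and $d'=d$. By Theorem 1, the waiting network predicts exactly as $\mathcal A$ does on the current list. Every answer is therefore a mistake of $\mathcal A$, and the label appended with it is correct. This run receives fewer than $Q\le B$ answers, so phase $B$ is never completed. Hence the network makes at most $n$ mistakes. ∎

**Proof of Theorem 4.** For the first claim, we check that the lattice algorithm of Helmbold et al. [1992] needs only distances. Write $\hat x=(1,x)\in\mathbb Z^{d+1}$. The number of $-1$ entries of $x$ in a set $J$ is a linear function of $\hat x$. Hence
$$\hat x=\sum_au_a\hat x_a,\quad u_a\in\mathbb Z\qquad\Longrightarrow\qquad\chi_J(x)=\prod_a\chi_J(x_a)^{u_a}.$$
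Predict by this formula if $\hat x$ lies in the lattice generated by the earlier mistakes, and predict $+1$ otherwise. The relation holds exactly when $(u,-1)$ lies in the kernel of the Gram matrix of the $\hat x_a$ and $\hat x$. This matrix is determined by the distances, and integer linear systems are solvable in polynomial time [Kannan and Bachem, 1979].

Every mistake enlarges the lattice. At most $d+1$ mistakes raise its rank, and each of these multiplies the covolume by at most $\sqrt{d+1}$. Every other mistake at least halves the covolume, which is always at least 1. So there are $O(d\log(d+1))$ mistakes, and Theorem 3 applies.

For the second claim we use the theorem of Forster [2002]: if vectors $u_J,v_x\in\mathbb R^m$ satisfy $\mathrm{sign}(u_J\cdot v_x)=\chi_J(x)$ for all $J$ and $x$, then $m\ge2^{d/2}$.

Without an error signal, the map $x\mapsto h^T(x)$ at any given time depends on the past inputs but not on $J$. Append a constant coordinate to it, to account for ties. Since $N+1<2^{d/2}$, some parity is not represented by any output weights. For uniformly random $J$, each trial is therefore a mistake with probability at least $4^{-d}$. The expected total is infinite, and hence it is infinite for at least one $J$. ∎
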